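\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Timing the Exit: A Short Proof of the\\ Minimal Barrier Function Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous vector field $f$ and a continuously differentiable function $h$, invariance of the set $\{h\geq 0\}$ can be certified by an inequality $L_fh\geq-\mu(h)$ on the whole domain. Konda, Ames and Coogan proved that this certificate is valid when the continuous function $\mu$ is a \emph{minimal function}, and they characterized minimal functions by four cases. This note derives both theorems, under their original hypotheses, from one classical travel time integral. The proof needs no comparison theorem, no perturbed differential equations and no continuation of solutions. We also give a short proof of their converse: if the set is invariant, $0$ is a regular value of $h$, the sets $\{|h|\leq\delta\}$ are compact and $L_fh$ is locally Lipschitz, then the inequality holds with a locally Lipschitz minimal function.
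\end{abstract}

\section{Introduction}
\label{sec:intro}

A safety requirement on a system $\dot x=f(x)$ usually asks that trajectories starting in a set $\S$ never leave it \cite{blanchini}. When $\S=\{x:h(x)\geq0\}$, a convenient test is to bound the rate of decrease of $h$ by a function of $h$ itself: $\dot h\geq-\mu(h)$. Konda, Ames and Coogan \cite{konda} determined exactly which continuous $\mu$ make this test valid. Their proof combines the theory of differential inequalities with several uniqueness criteria for scalar equations. This note asks: \emph{How much of that theory does the result need?}

The fundamental theorem of calculus and monotone convergence are enough. If $h$ falls at speed at most $\mu(h)$, then going from $0$ to a level $a<0$ takes time at least
\[
T(a)=\int_a^0\frac{dv}{\max\{\mu(v),0\}}.
\]
If $T(a)$ is finite, then the inverse function of $T$ solves $\dot w=-\mu(w)$ and becomes negative. Both main theorems of \cite{konda} follow from these two facts.

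Invariance conditions on the boundary of $\S$ go back to Nagumo \cite{nagumo} and underlie barrier certificates \cite{prajna}. Conditions that also apply away from the boundary were given with extended class $\mathcal K$ functions in \cite{ames} and with uniqueness functions in \cite{maghenem}. The integral $T$ has a separate history. It is the integral in Osgood's uniqueness criterion \cite{osgood}, and it governs scalar autonomous equations in the work of Wallach \cite{wallach} and Binding \cite{binding}; see also \cite{agarwal}.

The closest earlier argument is Fjordholm's proof of a sharp uniqueness criterion for Filippov solutions \cite{fjordholm}. It already takes the positive part of the field, regularizes its reciprocal, and inverts the integral. We claim none of these devices as new. Our contribution is to observe that, in a streamlined form for continuous fields, they also replace the comparison theorem. One short proposition then does the work of two separate arguments.

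\subsection{Overview of Contributions}

Theorems and corollaries are numbered as in the extended version of \cite{konda}. No result of that paper is used in the proofs.

\vspace{0.1cm}
\noindent\underline{Section \ref{sec:mbf}:} proves the two facts above (Proposition \ref{prop:time}) and deduces the main theorems, for continuous $f$ and $\mu$ and continuously differentiable $h$.
\begin{itemize}
\item Theorem \ref{thm:inv} shows that a minimal barrier function certifies positive invariance.
\item Theorem \ref{thm:char} characterizes minimal functions. The four cases of \cite{konda} amount to the single condition that $T(a)=\infty$ for all $a<0$.
\end{itemize}

\vspace{0.1cm}
\noindent\underline{Section \ref{sec:reg}:} proves the converse by one change of coordinates.
\begin{itemize}
\item Theorem \ref{thm:conv} constructs a locally Lipschitz minimal function when $\S$ is invariant, $0$ is a regular value of $h$, the sets $\{|h|\leq\delta\}$ are compact and $L_fh$ is locally Lipschitz.
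\end{itemize}

\vspace{0.1cm}
\noindent\underline{Section \ref{sec:conc}:} summarizes the argument and its scope.

\section{Minimal Barrier Functions}
\label{sec:mbf}

Throughout, $\D\subseteq\R^n$ is open, $f:\D\to\R^n$ is continuous, and $h:\D\to\R$ is continuously differentiable. Solutions of
\begin{equation}
\label{eq:sys}
\dot x=f(x)
\end{equation}
need not be unique or exist for all time. Put $L_fh=\frac{\partial h}{\partial x}f$ and $\S=\{x\in\D:h(x)\geq0\}$. The set $\S$ is \emph{positively invariant} if every solution with $x(0)\in\S$ lies in $\S$ at every $t\geq0$ where it is defined.

A continuous function $\mu:\R\to\R$ defines the comparison system
\begin{equation}
\label{eq:ivp}
\dot w=-\mu(w),\qquad w(0)=0.
\end{equation}
A solution $\tilde w$ of \eqref{eq:ivp} on $[0,\tau)$, $\tau>0$, is the \emph{minimal solution} if every solution $w$ satisfies $\tilde w(t)\leq w(t)$ wherever both are defined.\footnote{This is the standard meaning; compare \cite[Thm.~2.3]{pouso}. Solutions with a shorter lifetime must be included in the comparison. For $\mu(w)=|w|^{1/2}+w^2$, zero is the only solution defined on all of $[0,\infty)$, while other solutions become negative and blow up.}

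Define the time needed per unit of descent, and the travel time to a level $a\leq0$, by
\[
\rho(v)=
\begin{cases}
1/\mu(v)&\text{if }\mu(v)>0,\\
+\infty&\text{if }\mu(v)\leq0,
\end{cases}
\qquad
T(a)=\int_a^0\rho(v)\,dv.
\]
The map $\rho:\R\to(0,\infty]$ is continuous, and $T(a)$ is a Lebesgue integral with value in $[0,\infty]$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{prop}
\label{prop:time}
Let $\mu$ be continuous and let $a<0$.
\begin{enumerate}
\item[(i)] If $\eta\in C^1[0,t]$ satisfies $\dot\eta\geq-\mu(\eta)$, $\eta(0)\geq0$ and $\eta(t)=a$, then $T(a)\leq t$.
\item[(ii)] If $T(a)<\infty$, then \eqref{eq:ivp} has a solution on $[0,T(a)]$ that is negative at every positive time.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $N>0$, the function $\rho_N=\min\{\rho,N\}$ is finite, positive and continuous, and $\mu\rho_N\leq1$. Hence $-\dot\eta\,\rho_N(\eta)\leq1$, and the chain rule for a primitive of $\rho_N$ gives
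\[
\int_a^0\rho_N\,dv\leq\int_{\eta(t)}^{\eta(0)}\rho_N\,dv
=\int_0^t-\dot\eta\,\rho_N(\eta)\,ds\leq t.
\]
Let $N\to\infty$ and use monotone convergence.

(ii) Since $\rho$ is integrable on $[a,0]$, we have $\mu>0$ almost everywhere there. By continuity $\mu\geq0$, and so $1/\rho=\mu$, on all of $[a,0]$. On this interval $T$ is continuous and strictly decreasing. It therefore has a continuous inverse $w:[0,T(a)]\to[a,0]$, with $w(0)=0$ and $w(t)<0$ for $t>0$. For $s\neq t$,
\[
\frac{s-t}{w(t)-w(s)}=\frac{1}{w(t)-w(s)}\int_{w(s)}^{w(t)}\rho(v)\,dv.
\]
The right side is the average of $\rho$ between $w(s)$ and $w(t)$. By continuity it tends to $\rho(w(t))\in(0,\infty]$ as $s\to t$. Taking reciprocals gives $-\dot w(t)=\mu(w(t))$.
\end{proof}

The next two definitions are those of \cite{konda}.

\begin{definition}
\label{def:min}
A continuous $\mu:\R\to\R$ is a \emph{minimal function} if the minimal solution of \eqref{eq:ivp} takes no negative value.
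\end{definition}

\begin{definition}
\label{def:mbf}
We call $h$ a \emph{minimal barrier function} (MBF) for \eqref{eq:sys} if, for some minimal function $\mu$,
\begin{equation}
\label{eq:barrier}
L_fh(x)\geq-\mu(h(x))\qquad\text{for all }x\in\D.
\end{equation}
\end{definition}

\begin{thm}
\label{thm:inv}
If $h$ is an MBF for \eqref{eq:sys}, then $\S$ is positively invariant.
\end{thm}

\begin{proof}
Every minimal function satisfies
\begin{equation}
\label{eq:osgood}
T(a)=\infty\qquad\text{for all }a<0.
\end{equation}
Otherwise the minimal solution would lie below the solution in Proposition \ref{prop:time}(ii), and would be negative for small $t>0$.

Now let $x$ solve \eqref{eq:sys} with $x(0)\in\S$. The function $\eta=h\circ x$ is $C^1$, with $\eta(0)\geq0$ and $\dot\eta\geq-\mu(\eta)$. By Proposition \ref{prop:time}(i) and \eqref{eq:osgood}, it takes no negative value.
\end{proof}

No other continuous $\mu$ can be allowed. If $\mu$ is not minimal, then $\D=\R$, $f=-\mu$ and $h(x)=x$ satisfy \eqref{eq:barrier}, and the minimal solution leaves $\S$.

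\subsection{Necessary and sufficient conditions for minimal functions}

The equivalence of (a) and (c) below is \cite[Thm.~2]{konda}. As in that paper, $1/\mu$ counts as nonintegrable on an interval if $\mu$ vanishes on a subset of positive measure.

\begin{thm}
\label{thm:char}
For continuous $\mu:\R\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is a minimal function.
\item[(b)] $T(a)=\infty$ for all $a<0$.
\item[(c)] One of these cases holds:
\begin{enumerate}
\item[1)] $\mu(0)<0$;
\item[2)] $\mu(0)=0$, and $\mu\leq0$ on $[-\varepsilon,0)$ for some $\varepsilon>0$;
\item[3)] $\mu(0)=0$, and $\mu$ takes both positive and negative values on $[-\varepsilon,0]$ for every $\varepsilon>0$;
\item[4)] $\mu(0)=0$, and for some $k>0$ and all $\varepsilon\in(0,k)$, $\mu$ is nonnegative and $1/\mu$ is not integrable on $[-\varepsilon,0]$.
\end{enumerate}
\end{enumerate}
\end{thm}

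\begin{proof}
We showed (a)$\Rightarrow$(b) in \eqref{eq:osgood}. For (b)$\Rightarrow$(a), apply Proposition \ref{prop:time}(i) to the minimal solution.

(c)$\Rightarrow$(b). Fix $a<0$. In Cases 1--3, $[a,0]$ contains an interval of positive length on which $\mu\leq0$, that is, $\rho=\infty$. In Case 4, $T(a)\geq T(-\varepsilon)=\infty$ for small $\varepsilon>0$.

(b)$\Rightarrow$(c). We have $\mu(0)\leq0$, since otherwise $\rho$ is bounded near $0$. Suppose Cases 1--3 fail. Then $\mu(0)=0$. As Case 3 fails, $\mu$ does not take both signs on some $[-k,0]$ with $k>0$. As Case 2 fails, it takes a positive value there. Thus $\mu\geq0$ and $\rho=1/\mu$ on $[-k,0]$, and (b) gives Case 4.
\end{proof}

\begin{corollary}
\label{cor:lip}
If $\mu:\R\to\R$ is locally Lipschitz and $\mu(0)\leq0$, then $\mu$ is a minimal function.
\end{corollary}

\begin{proof}
Near $0$ we have $\mu(v)\leq L|v|$ for some $L>0$. Hence $\rho(v)\geq1/(L|v|)$ there, and \eqref{eq:osgood} holds.
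\end{proof}

\begin{rem}
Definition \ref{def:min} presupposes that a minimal solution exists on some interval. This classical fact need not be imported either. If some $T(a)$ with $a<0$ is finite, the solution $w=T^{-1}$ is minimal: a solution $\eta$ with $\eta(t)<w(t)$ would have $T(\eta(t))>t$, contrary to Proposition \ref{prop:time}(i). Otherwise all solutions are nonnegative and $\mu(0)\leq0$. If $\mu(0)=0$, the zero solution is then minimal. If $\mu(0)<0$, ordinary separation of variables gives a unique solution for small times.
\end{rem}

\subsection{Examples}

The first example is the counterexample in \cite[Ex.~1]{konda}.

\begin{example}
For $\dot x=-1$ and $h(x)=x^3$, inequality \eqref{eq:barrier} holds with $\mu(w)=3|w|^{2/3}$. Here $T(a)=|a|^{1/3}$ is finite, so $\mu$ is not minimal. The inverse of $T$ is $w(t)=-t^3$, which is the value of $h$ along the trajectory leaving $\S$ from the origin.
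\end{example}

The second example shows why Proposition \ref{prop:time}(ii) must allow $\rho$ to be infinite inside the interval.

\begin{example}
For $p>0$, let $\mu(w)=|w|^{1/2}\,\lvert\sin\ln|w|\rvert^p$ with $\mu(0)=0$. The substitution $v=-e^{-s}$ gives
\[
T(-e^{-r})=\int_r^\infty e^{-s/2}\,\lvert\sin s\rvert^{-p}\,ds,
\]
so $\mu$ is minimal exactly when $p\geq1$. For $p<1$, the solution $T^{-1}$ passes through infinitely many equilibria in finite time.
\end{example}

\subsection{Comparing to Earlier Proofs}

In \cite{konda}, Theorem \ref{thm:inv} rests on a comparison theorem. Its proof solves a sequence of perturbed equations on a common interval, establishes a strict inequality for each, and shows that their solutions converge uniformly to the minimal solution. A continuation argument then controls the lifetime of that solution. Theorem \ref{thm:char} is proved separately and case by case, using monotonicity of scalar solutions and three results from \cite{agarwal}.

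The shortest alternative that we can assemble from the literature also has two parts, neither written for barrier functions. For Theorem \ref{thm:inv}, one can use the proof of the comparison theorem in L\'opez Pouso \cite[Thm.~3.1]{pouso}. Following Scorza Dragoni, it applies Peano's existence theorem to a truncated nonautonomous equation and then shows that the truncation is inactive. For Theorem \ref{thm:char}, one can adapt \cite[Lemma~1 and Sec.~2]{fjordholm}.

The proof above removes the first part altogether, along with the compactness argument behind Peano's theorem. Proposition \ref{prop:time} is a shortened, one-sided form of the second part. It needs no last crossing time and no separate treatment of $\mu(0)\neq0$. Also, \cite{fjordholm} allows discontinuous fields and differentiates an absolutely continuous inverse almost everywhere. Here continuity of $\rho$ into $(0,\infty]$ gives the derivative at every point from one difference quotient.

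\section{Discussion on Regularity}
\label{sec:reg}

Theorem \ref{thm:inv} has a converse under further hypotheses. One of them is that $0$ is a \emph{regular value} of $h$, meaning that $\frac{\partial h}{\partial x}\neq0$ wherever $h=0$. The proof in \cite{konda} shows that $w\mapsto\inf\{L_fh(x):h(x)=w\}$ is Lipschitz near $0$, using Lyusternik's theorem and semicontinuity of set-valued maps. That infimum can be avoided. It suffices to have a local bound $L_fh\geq-C|h|$, which comes from using $h$ as a coordinate, as in Hadamard's division lemma.

We use two textbook facts in this section. A continuous vector field has a local solution through each point (Peano's theorem), and a $C^1$ map with invertible derivative at a point has a local $C^1$ inverse there.

\begin{thm}
\label{thm:conv}
Suppose that $L_fh$ is locally Lipschitz, $0$ is a regular value of $h$, and $\Lambda_\delta=\{x\in\D:|h(x)|\leq\delta\}$ is compact for each $\delta\geq0$. If $\S$ is positively invariant, then \eqref{eq:barrier} holds for a locally Lipschitz $\mu$ with $\mu(0)=0$.
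\end{thm}

\begin{proof}
If $h(z)=0$, then $h$ stays nonnegative along a solution starting at $z$, so $L_fh(z)\geq0$.

We claim that each $z\in\D$ has a neighborhood on which $L_fh\geq-C|h|$ for some $C\geq0$. If $h(z)\neq0$, this follows from continuity. If $h(z)=0$, relabel the coordinates so that $\frac{\partial h}{\partial x_1}(z)\neq0$. Then $\Phi(x)=(h(x),x_2,\dots,x_n)$ has a local $C^1$ inverse, and $G=(L_fh)\circ\Phi^{-1}$ has a Lipschitz constant $C$ on a small ball centered at $\Phi(z)$. Whenever this ball contains $(w,y)\in\R\times\R^{n-1}$, it contains $(0,y)$, and $G(0,y)\geq0$. The claim follows from
\[
G(w,y)\geq G(0,y)-C|w|\geq-C|w|.
\]

By compactness, there are constants $0\leq C_1\leq C_2\leq\cdots$ with $L_fh\geq-C_j|h|$ on $\Lambda_j$. Let $c:[0,\infty)\to\R$ be the piecewise linear interpolant of the values $c(j-1)=C_j$, so that $c\geq C_j$ on $[j-1,j]$. Then $\mu(w)=|w|\,c(|w|)$ is locally Lipschitz, vanishes at $0$ and satisfies \eqref{eq:barrier}.
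\end{proof}

\begin{corollary}
\label{cor:iff}
If $L_fh$ is locally Lipschitz, $0$ is a regular value of $h$ and every $\Lambda_\delta$ is compact, then $\S$ is positively invariant if and only if $h$ is an MBF.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:inv}, Theorem \ref{thm:conv} and Corollary \ref{cor:lip}.
\end{proof}

\begin{rem}
In \cite{konda} these two results assume that $h$ is $C^2$ and $f$ is locally Lipschitz, which implies that $L_fh$ is locally Lipschitz. Invariance of $\S$ is missing from the printed statement of \cite[Thm.~3]{konda}, but it is assumed in the overview and in the proof there. It cannot be dropped, as $f=-1$ and $h(x)=x$ on $\R$ show.
\end{rem}

\section{Conclusion}
\label{sec:conc}

A continuous function $\mu$ is minimal exactly when its travel time to every negative level is infinite. Bounding this time by the duration of a trajectory, and inverting it when it is finite, proves both main theorems of \cite{konda}. Under the hypotheses of Section \ref{sec:reg}, the converse reduces to a Lipschitz estimate in one coordinate. The travel time argument relies on $\mu$ being independent of time, so it does not cover the general time-varying comparison functions in the appendix of \cite{konda}.

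\end{document}
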